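\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dVI}{d_G^{\mathrm{VI}}}
\newcommand{\dVD}{d_G^{\mathrm{VD}}}
\newcommand{\dMK}{d_G^{(\kappa)}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\post}[1]{\langle #1\rangle}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\sech}{sech}

\title{On the Detection Thresholds of Graph-Informed Partition Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-informed distances are natural losses for summarizing a posterior over graph partitions, but it is not known how strong communities must be before such a summary reports them. We study this question in the sparse two-community stochastic block model with edge probabilities $a/n$ and $b/n$, where communities are detectable exactly when $a-b>\sqrt{2(a+b)}$. Under the graph-informed Mirkin distance, for every mean degree above one, there is an interval beyond this threshold in which the Bayes estimate cuts no edge at all. For large mean degree the interval ends at a second threshold, $a-b=\sqrt{2(a+b)}+\pi/2+o(1)$, beyond which a polynomial-time estimate does better. Under the graph-informed van Dongen distance we obtain the exact large-degree Bayes risk. It equals the risk of a partition that ignores the data until the signal-to-noise ratio is about $1.94$ times the detection threshold. Graph-informed variation of information also has a constant-factor gap.
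\end{abstract}

\noindent\textbf{Keywords:} Bayes estimate; community detection; Kesten--Stigum threshold; Mirkin distance; stochastic block model; van Dongen metric

\section{Introduction}
A Bayesian clustering is usually reported as the partition that minimizes a posterior expected distance \citep{binder1978,wade2018}. For network data, \citet{bhattacharyya2026} proposed distances that compare the edge partitions induced by two vertex partitions. They showed that, in dense stochastic block models, these distances rank prescribed splits by how much they disrupt the graph. Their Mirkin distance is an affine function of the graph-aware Rand index of \citet{poulin2021}, who observed that such indices favor coarse partitions. Neither paper considers what happens when the distance is minimized over a posterior. We ask when the minimizer contains any communities.

For vertex-level criteria the answer is well understood. With two symmetric communities, an estimate correlated with the truth exists exactly above the Kesten--Stigum threshold, as predicted by \citet{decelle2011} and proved by \citet{mossel2015,mossel2018} and \citet{massoulie2014}. The optimal fraction of correct labels follows from \citet{mossel2016} and \citet{yu2022}, and \citet{deshpande2015} found the large-degree mean squared error. These results concern single vertices or typical pairs. They do not determine the optimal estimate under a loss carried by the edges, where adjacent vertices must be treated jointly and the decisions must form a partition. \citet{papamichalis2026} found a different kind of threshold by comparing the collapsed posterior masses of the planted and one-community partitions. Here the parameters are known, and the effect is due to the loss.

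We show that none of the three graph-informed distances has its transition at the Kesten--Stigum threshold. For the Mirkin distance we prove a gap at every mean degree above one, find its exact large-degree width, and compute the gain beyond it. The main tool is a positivity theorem for small cuts under the posterior. For the van Dongen distance we optimize over all partitions and obtain the limiting risk explicitly. For variation of information we prove that there is a gap, but do not find its endpoint.

\section{Construction of graph-informed Bayes estimates}\label{sec:construction}
Let $G=(V,E)$ be a graph on $n$ vertices, and let $\Pi_G(V)$ be the set of contiguous partitions, those whose blocks induce connected subgraphs. For any partition $P$ of $V$, let $E_0(P)$ be the set of edges joining different blocks. The marked edge partition $\varphi(P)$ of $E\cup\{\star\}$ consists of $E_0(P)\cup\{\star\}$ and the non-empty edge sets of the individual blocks. The distances of \citet{bhattacharyya2026} are
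\[
\dMK(P,Q)=|E_0(P)\triangle E_0(Q)|,\qquad
\dVD(P,Q)=2-\mathrm{score},\qquad
\dVI(P,Q)=H(L\mid K)+H(K\mid L).
\]
Here $L$ and $K$ are the classes, in $\varphi(P)$ and $\varphi(Q)$, of a uniform element of $E\cup\{\star\}$. The score is the sum of all row maxima and all column maxima of their joint probability table.

Let the labels $\sigma_v\in\{\pm1\}$ be independent and uniform. Given the labels, each pair $uv$ is an edge independently with probability $d(1+\theta\sigma_u\sigma_v)/n$, where $d>1$ and $0<\theta<1$ are known. Put
\[
a=d(1+\theta),\qquad b=d(1-\theta),\qquad \lambda=d\theta^2,\qquad t=a-b-\sqrt{2(a+b)}.
\]
The Kesten--Stigum threshold is $\lambda=1$, or equivalently $t=0$. The planted partition is $A=\{V_+,V_-\}$, where $V_\pm=\{v:\sigma_v=\pm1\}$. Estimates are required to be contiguous, although $A$ need not be. We write $\post{\cdot}$ for expectation given $G$. The abbreviation whp means with probability tending to one as $n\to\infty$, with $d$ and $\theta$ fixed. We write $U\rightsquigarrow u$ if $\lim_{d\to\infty}\limsup_{n\to\infty}\PP(|U-u|>\epsilon)=0$ for all $\epsilon>0$.

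\begin{definition}[Collapse]
A Mirkin Bayes estimate minimizes $\post{\dMK(A,P)}$ over $P\in\Pi_G(V)$. Let $O$ be the partition into the connected components of $G$, which cuts no edge. The Bayes gain is $\Gamma_n=\post{\dMK(A,O)}-\min_P\post{\dMK(A,P)}$. The estimate \emph{collapses} if $O$ is the only minimizer.
\end{definition}

For $e=uv$ write $\sigma_e=\sigma_u\sigma_v$. For $S\subseteq V$, let $\partial S$ be the set of edges leaving $S$, and put $X_S=\sum_{e\in\partial S}\sigma_e$. Cutting $e$ changes the loss by $\sigma_e$, so
\begin{equation}\label{eq:loss}
\dMK(A,P)-\dMK(A,O)=\frac12\sum_{B\in P}X_B .
\end{equation}
Hence the estimate collapses if every non-empty cut has positive posterior weight $\post{X_S}$.

\begin{remark}
For the vertex-level Mirkin distance, the analogue of $X_S$ is $(\sum_{u\in S}\sigma_u)(\sum_{v\notin S}\sigma_v)$. This is negative, and of order $n^2$, for any set correlated with the labels. That distance therefore rewards community detection for every $\lambda>1$.
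\end{remark}

\section{Detection thresholds of graph-informed metrics}\label{sec:thresholds}
We first treat the Mirkin distance at fixed degree, then locate its threshold for large degree, and finally consider the two distances based on $\varphi$.

\subsection{Collapse at fixed degree}
In a ferromagnetic Ising model all edge correlations are non-negative \citep{griffiths1967}. The posterior is not ferromagnetic, because the absent edges force the labels to be nearly balanced. Positivity nevertheless holds for all small cuts, including those of linear size.

\begin{theorem}[Positivity of small cuts]\label{thm:small}
(i) Fix $d>1$ and a compact interval $I\subset(0,1)$. There is $\alpha>0$ such that, for each $\theta\in I$, whp $\post{X_S}>0$ for every connected set $S$ with $\partial S\ne\varnothing$ and $|S|\le\alpha n$.

\noindent(ii) If $d$ exceeds an absolute constant and $1\le\lambda\le2$, one may take $\alpha=d^{-0.6}$.
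\end{theorem}

\begin{corollary}[Absence of small blocks]
For every $d>1$ and $\theta\in(0,1)$ there is $\alpha>0$ such that, whp, every block of every Mirkin Bayes estimate is a component of $G$ or has more than $\alpha n$ vertices.
\end{corollary}

Indeed, if $\post{X_B}>0$, then the edges from $B$ to some adjacent block have positive total weight, and merging the two blocks lowers the expected loss. The estimate can therefore differ from $O$ only through a macroscopic split.

\begin{theorem}[Collapse above the Kesten--Stigum threshold]\label{thm:collapse}
For every $d>1$ there is $\epsilon(d)>0$ such that the estimate collapses whp whenever $\lambda\le1+\epsilon(d)$.
\end{theorem}

For $1<\lambda\le1+\epsilon(d)$, the communities can be detected in polynomial time, yet the optimal summary places the whole giant component in one block.

\subsection{Sharp threshold for the Mirkin distance}
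\begin{theorem}[Second threshold]\label{thm:sharp}
For every $\delta>0$ there is $d_0$ such that (i) and (ii) hold for all $d\ge d_0$.

\noindent(i) If $t\le\pi/2-\delta$, the estimate collapses whp.

\noindent(ii) If $t\ge\pi/2+\delta$ and $\theta\le1-\delta$, there are $c=c(d,\theta)>0$ and a polynomial-time contiguous estimate $\hat P$ with $\dMK(A,\hat P)\le\dMK(A,O)-cn$ whp.

\noindent(iii) For every fixed real $t$,
\[
\frac{\Gamma_n}{n\sqrt d}\rightsquigarrow\frac1{2\pi}\Bigl(t-\frac\pi2\Bigr)_+ .
\]
\end{theorem}

The constant has a simple interpretation. Near the threshold, a balanced split whose labels have correlation $\omega$ with the truth changes the loss by about $dn(\theta-\omega^2)/4$. The term $\theta$ is a cost of cutting, since edges tend to lie within communities. The best attainable $\omega^2$ is about $2(\lambda-1)/\pi\approx2t\theta/\pi$, where $2/\pi$ comes from replacing a Gaussian posterior mean by its sign. The two terms balance at $t=\pi/2$. Most of the proof consists of showing that no other partition does better.

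\subsection{Thresholds for the marked distances}
Now fix $\lambda>0$ and let $d\to\infty$. Let $Z$ be standard normal with distribution function $\Phi$, and let $s=s(\lambda)$ be the largest non-negative root of $s^2=\lambda\EE\tanh(s^2+sZ)$. Define
\[
\Psi(s)=\sup_{z\in\mathbb R}\ \Phi(s-z)\{\Phi(s-z)-2\Phi(-s-z)\}.
\]
Let $R_n^{\mathrm{VD}}$ and $R_n^{\mathrm{VI}}$ be the minima of $\EE\dVD(A,\hat P)$ and $\EE\dVI(A,\hat P)$ over contiguous estimates. The benchmark is the partition into singletons, whose limiting risks are $1/2$ and $(3/2)\log2$.

\begin{theorem}[Large-degree Bayes risks]\label{thm:marked}
(i) For every $\lambda>0$, $R_n^{\mathrm{VD}}\rightsquigarrow\min\{1/2,\,1-\Psi(s)\}$.

\noindent(ii) For $\lambda\le1.03$, $R_n^{\mathrm{VI}}\rightsquigarrow(3/2)\log2$.
\end{theorem}

The function $\Psi$ is continuous and increases strictly from $0$ to $1$. Let $s_*$ solve $\Psi(s_*)=1/2$. The limiting van Dongen risk is then below the benchmark exactly when
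\[
\lambda>\lambda_{\mathrm{VD}}=s_*^2/\EE\tanh(s_*^2+s_*Z).
\]
Numerical evaluation gives $s_*\approx1.079$ and $\lambda_{\mathrm{VD}}\approx1.94$. At that point a fraction $\Phi(s_*)\approx0.86$ of the vertices can already be labeled correctly. Beyond it, the limiting risk is attained by forming two large blocks and leaving the least certain vertices as singletons. Table~\ref{tab:thresholds} collects the thresholds.

\begin{table}[h]
\centering
\caption{Signal-to-noise ratio needed to improve on a trivial partition as $d\to\infty$.}
\label{tab:thresholds}
\begin{tabular}{ll}
\hline
Distance & Threshold for $\lambda$\\
\hline
Vertex-level Mirkin & $1$\\
Graph-informed Mirkin & $1+\{\pi/2+o(1)\}d^{-1/2}$\\
Graph-informed van Dongen & $\lambda_{\mathrm{VD}}\approx1.94$\\
Graph-informed variation of information & at least $1.03$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
A trivial graph-informed point estimate is not evidence that a network lacks detectable communities. Each of the three distances has a range of signal strengths in which the posterior is informative and a trivial partition remains optimal. This holds exactly for the Mirkin distance and asymptotically for the other two. The range is narrow for the Mirkin distance, and extends to nearly twice the detection threshold for the van Dongen distance. The exact threshold for variation of information remains open, as does the exact Mirkin threshold at a given finite degree.

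\newpage
\appendix
\section{Auxiliary results}
Throughout, $c$ and $C$ are positive constants that may change from line to line. Put $M=\sum_v\sigma_v$ and $\mathcal M=\{|M|\le n^{2/3}\}$. Since $\EE M^2=n$, whp $\mathcal M$ holds and $\post{|M|}\le n^{2/3}$. Whp the maximum degree $\Delta$ is $o(\log n)$. By Markov's inequality, an event that holds whp has posterior probability $1-o_p(1)$.

Let $\beta=\atanh\theta$, $\gamma=\atanh\{d\theta/(n-d)\}$ and $J=\beta+\gamma$, so that $n\gamma\to d\theta$. By Bayes' formula, the posterior is proportional to
\[
\exp\Bigl(J\sum_{e\in E}\sigma_e-\gamma M^2/2\Bigr).
\]
Start from any configuration $\sigma$ and reassign the labels on a set of $k$ vertices. If the other labels have sum $M'$, then $M^2$ stays in an interval of length $4k|M'|+k^2$. Since $|M'|\le|M(\sigma)|+k$, the term $\gamma M^2/2$ stays in an interval of length at most
\begin{equation}\label{eq:osc}
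3\gamma k\{k+|M(\sigma)|\}.
\end{equation}

\medskip
\noindent\textit{The broadcast tree.}
Take a Galton--Watson tree with Poisson$(d)$ offspring and a uniform root label $\sigma_0$. Each child independently copies its parent's label with probability $(1+\theta)/2$. The mean of $\sigma_0$ given the tree and the labels at depths at least $r$ is a backward martingale in $r$. Let $m$ be its limit, and put $q=\EE m^2$.

We use the following published results.

\smallskip
\noindent(R1) \citep[Theorem 2.1]{le2017}. Let $d$ be large, and let $\mathsf A'$ be the adjacency matrix after deleting the edges at vertices of degree above $2d$. Whp at most $e^{-cd}n$ edges are deleted, by the Poisson tail bound, and
\[
\|\mathsf A'-(d/n)(\mathbf 1\mathbf 1^\top+\theta\sigma\sigma^\top)\|\le C\sqrt d .
\]
For bounded $\lambda$ the term in $\theta$ has norm $O(\sqrt d)$ and can be omitted.

\smallskip
\noindent(R2) \citep[Theorems 3.1, 3.6 and 3.9]{bollobas2007}. The largest component has $\{\rho+o_p(1)\}n$ vertices, where $\rho>0$ depends only on $d$, and every other component has $o_p(n)$ vertices. For each $\epsilon>0$ there is $\delta>0$ such that, whp, every graph obtained by adding or deleting at most $\delta n$ edges has a largest component of size within $\epsilon n$ of $\rho n$.

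\smallskip
\noindent(R3) \citep[Theorem 2.12]{mossel2016} together with \citep[Theorem 1]{yu2022}. For $\lambda>1$, a polynomial-time algorithm returns labels $\hat\sigma$ such that $|\hat\sigma\cdot\sigma|/n\ge\EE|m|-\epsilon$ whp, for every $\epsilon>0$.

\smallskip
\noindent(R4) \citep[Theorem 1.4 and Section 3.2]{deshpande2015}. The map $x\mapsto\EE\tanh(x+\sqrt xZ)$ is strictly concave. Thus $s(\lambda)=0$ for $\lambda\le1$, while for $\lambda>1$ it is the unique positive root and increases with $\lambda$. If $\lambda$ is fixed and $d=o(n)$ diverges with $n$, however slowly, then $\EE\post{\sigma_1\sigma_2}^2\to(s^2/\lambda)^2$. By a diagonal argument, this also holds when $n\to\infty$ first and $d\to\infty$ afterwards.

\smallskip
The next lemma follows standard lines, and we prove it because we need uniformity in $d$. Part (i) uses the second-moment and percolation bounds of \citet{evans2000} and \citet{abbe2020}. Part (iv) is Gaussian density evolution, as in \citet{mosselxu2016}. For the near-critical Gaussian limit at fixed degree, see the discussion in \citet{yu2022}.

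\begin{lemma}\label{lem:tree}
(i) $1-1/\lambda\le q\le2(1-1/\lambda)_+$.

\noindent(ii) If $\lambda\le\Lambda$ and $d\ge d_0(\Lambda)$, then $\EE m^4\le C_\Lambda q^2$.

\noindent(iii) If $d\to\infty$ and $\lambda\to1$ from above, then $q/(\lambda-1)\to1$ and $m/\sqrt q\to Z$ in distribution.

\noindent(iv) If $d\to\infty$ with $\lambda$ fixed, then $m\to\tanh(sY)$ in distribution, where $Y=s\sigma_0+Z$ with $Z$ independent of $\sigma_0$.
\end{lemma}

\begin{proof}
(i) Let $W_r$ be the sum of the labels at depth $r$, divided by $(d\theta)^r$. Then $\EE\sigma_0W_r=1$ and $\EE W_r^2=\sum_{j=0}^r\lambda^{-j}$. The Cauchy--Schwarz inequality gives the lower bound.

Suppose that the root has $N$ children, and let $y_i$ be the mean of $\sigma_0$ given the observations in the $i$th subtree alone. Each $y_i$ is distributed as $\theta m$. Let $\EE_0$ refer to the law under which these $N$ sets of observations are independent, with their true marginals. The true law has density $\mathcal L=\{\prod(1+y_i)+\prod(1-y_i)\}/2$ with respect to it, and $1-m^2=\prod(1-y_i^2)/\mathcal L^2$. Under $\EE_0$ the signs of the $y_i$ are independent and uniform, so $\mathcal L$ has mean one given the $|y_i|$. By Jensen's inequality,
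\[
\EE(1-m^2\mid N)=\EE_0\Bigl\{\mathcal L^{-1}\prod(1-y_i^2)\Bigr\}\ge(1-\theta^2q)^N .
\]
Hence $q\le1-e^{-\lambda q}\le\lambda q/(1+\lambda q/2)$, which gives the upper bound.

(ii) Write $\EE_+$ for expectation given $\sigma_0=1$, and put $q_4=\EE m^4$. Under $\EE_+$, the variable $h=\atanh m=\sum_i\atanh y_i$ is compound Poisson, and $y_i$ has density $1+y$ with respect to the symmetric law of $\theta m$. The cumulants of $h$ are therefore $\chi_j=d\,\EE\{(1+\theta m)\atanh^j(\theta m)\}$. Expanding, and using $d\theta^4=\lambda^2/d$, we get
\begin{equation}\label{eq:cum}
\chi_1,\chi_2=\lambda q+O(q_4/d),\qquad \chi_j=O(q_4/d)\quad(3\le j\le6).
\end{equation}
Thus $q_4\le\EE_+h^4\le C_\Lambda(q^2+q_4/d)$, which proves (ii).

(iii) By (i), $0<q\to0$. By (ii) and \eqref{eq:cum}, $\EE_+h^4=O(q^2)$ and $\EE_+h^6=O(q^3+q^2/d)$, so $\EE_+|h|^5=o(q^2)$. Consequently
\[
q=\EE_+\tanh h=\chi_1-(\chi_3+3\chi_1\chi_2+\chi_1^3)/3+o(q^2)=\lambda q-\lambda^2q^2+o(q^2).
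\]
This gives the first assertion. The compound Poisson variable $h/\sqrt q$ has mean tending to zero, variance tending to one and fourth cumulant $O(1/d)$. It is therefore asymptotically standard normal, and so is $m/\sqrt q$.

(iv) Along a subsequence on which $q\to q_*$, the same argument shows that $h$ tends to $N(\lambda q_*,\lambda q_*)$ under $\EE_+$. Hence $q_*=\EE\tanh(\lambda q_*+\sqrt{\lambda q_*}Z)$. By (i) and (R4), $\lambda q_*=s^2$.
\end{proof}

\noindent\textit{Local approximation.}
Fix $r\ge1$. For a vertex $u$, consider the Ising law with coupling $\beta$ on the vertices at distance less than $r$ from $u$, with the true labels as boundary condition. Let $m_u$ be the mean of $\sigma_u$ under this law. Define $w_e$ in the same way, as the mean of $\sigma_e$ on the vertices at distance less than $r$ from the edge $e$.

Labeled neighborhoods in $G$ converge to the broadcast tree \citep{mossel2015}, and two uniformly chosen neighborhoods are asymptotically independent. Thus empirical averages of bounded functions of these quantities converge in probability to tree expectations. An edge $uv$ corresponds to two trees joined at their roots. As $r\to\infty$, the tree variables converge to
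\[
m_u=\frac{x+\theta y}{1+\theta xy},\qquad m_v=\frac{y+\theta x}{1+\theta xy},\qquad w_e=\frac{\theta+xy}{1+\theta xy},
\]
where $x$ and $y$, each distributed as $m$, are computed in the two trees separately. These limits satisfy
\begin{equation}\label{eq:edge}
|w_e-\theta|\le x^2+y^2,\qquad w_e-m_um_v=\theta\,\frac{(1-x^2)(1-y^2)}{(1+\theta xy)^2}.
\end{equation}
We always choose $r$ after $d$ and $\theta$, and before $n$, so large that the relevant laws and moments are as close to their limits as required.

\begin{lemma}\label{lem:dec}
Uniformly over coefficients $f_u,f_e\in[-1,1]$, which may depend on $G$ but not on $\sigma$,
\[
\Bigl\langle\Bigl|\sum_uf_u(\sigma_u-m_u)\Bigr|\Bigr\rangle=o_p(n),\qquad
\Bigl\langle\Bigl|\sum_ef_e(\sigma_e-w_e)\Bigr|\Bigr\rangle=o_p(n).
\]
\end{lemma}

\begin{proof}
When $\Delta\le\log n$, balls of radius $2r$ have size at most a power of $\log n$. Condition on $G$ and on the labels at distance at least $r$ from $u$. By \eqref{eq:osc} and $J-\beta=O(1/n)$, on $\mathcal M$ the conditional mean of $\sigma_u-m_u$ is $o(1)$, uniformly in $u$. If $v$ is at distance more than $2r$ from $u$, then $\sigma_v-m_v$ is determined by the conditioning. Hence $\post{(\sigma_u-m_u)(\sigma_v-m_v)}=o_p(1)$, uniformly over such pairs. There are $o(n^2)$ other pairs, so the first sum has posterior second moment $o_p(n^2)$. The proof for edges is the same.
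\end{proof}

We use the following consequence, which we call \emph{posterior averaging}. Suppose that whp $\sum_{e\in\partial S}w_e\ge cn$ for all $S$ in a family determined by $G$. Then whp $\post{X_S}\ge cn/2$ for all these $S$. Indeed, the exceptional event has posterior probability $o_p(1)$, we have $|E|=O_p(n)$, and Lemma~\ref{lem:dec} applies uniformly in $S$.

\section{Proof of Theorem \ref{thm:small}}
\begin{proof}
Let $k=|S|$, and let $\deg_S(u)$ be the number of neighbors of $u$ in $S$. Let $\ell_v$ be the sum of the labels of all neighbors of $v$. Let $\ell_u^S$ be the corresponding sum over the neighbors of $u$ outside $S$, so that $X_S=\sum_{u\in S}\sigma_u\ell_u^S$.

\medskip
\noindent\textit{An entropy bound.}
Fix the labels outside $S$. Let $\nu'$ be the conditional posterior, and let $\nu$ be the Ising law on $G[S]$ with coupling $J$ and free boundary. The density of $\nu'$ with respect to $\nu$ is proportional to $\exp(JX_S-\gamma M^2/2)$. Since relative entropy is non-negative, $J\nu'(X_S)$ is at least $\log\nu(e^{JX_S})$ minus the oscillation \eqref{eq:osc}.

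We now use the random-cluster coupling \citep{edwards1988}. Given labels drawn from $\nu$, open each edge of $G[S]$ with equal end labels independently with probability $1-e^{-2J}$. Given the open edges, the open clusters $Q$ have independent uniform signs. A vertex $u$ forms a cluster by itself with probability at least $e^{-2J\deg_S(u)}$. Jensen's inequality and $\log\cosh\ge0$ give
\[
\log\nu(e^{JX_S})=\log\EE\prod_Q\cosh\Bigl(J\sum_{u\in Q}\ell_u^S\Bigr)\ge\sum_{u\in S}e^{-2J\deg_S(u)}\log\cosh(J\ell_u^S).
\]
Averaging over the outside labels, we obtain
\begin{equation}\label{eq:ent}
J\post{X_S}\ge\sum_{u\in S}e^{-2J\deg_S(u)}\post{\log\cosh(J\ell_u^S)}-3\gamma k(k+\post{|M|}).
\end{equation}

\medskip
\noindent\textit{Anti-concentration.}
For $u\in S$, choose a set $N_u$ of pairwise non-adjacent neighbors of $u$ outside $S$, depending only on $G$ and $S$. Condition on the labels outside $N_u$. Without the term $\gamma M^2/2$, the labels in $N_u$ would be independent with means $\tanh(J\ell_v)$. Put $\eta=\min(J,1)$. Under this product law,
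\[
|\EE e^{i\eta\sigma_v}|^2=1-\sin^2\eta\,\sech^2(J\ell_v).
\]
Since $\log\cosh x\ge(1-\cos x)/2$, the product law satisfies
\[
\EE\log\cosh(J\ell_u^S)\ge\frac12\Bigl[1-\exp\Bigl\{-\frac{\sin^2\eta}2\sum_{v\in N_u}\sech^2(J\ell_v)\Bigr\}\Bigr]
\ge c\min\Bigl\{1,\eta^2\sum_{v\in N_u}e^{-2J|\ell_v|}\Bigr\}.
\]
On $\mathcal M$, when $\Delta\le\log n$, the true conditional law has density at least $1/2$ with respect to the product law, by \eqref{eq:osc}. Define
\[
F_S=\sum_{u\in S}e^{-2J\deg_S(u)}\min\Bigl\{1,\eta^2\sum_{v\in N_u}e^{-2J|\ell_v|}\Bigr\}.
\]
Then \eqref{eq:ent} shows that whp, for all $S$ and with an absolute constant $c$,
\begin{equation}\label{eq:key}
J\post{X_S}\ge c\post{1_{\mathcal M}F_S}-3\gamma k(k+n^{2/3}).
\end{equation}
If $k\le\log^2n$ and $\partial S\ne\varnothing$, one boundary edge gives $F_S\ge\eta^2e^{-4J\Delta}=n^{-o(1)}$. The last term of \eqref{eq:key} is at most $n^{-1/3+o(1)}$, so these sets are settled.

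\medskip
\noindent\textit{Counting connected sets.}
For larger sets we count spanning trees, as in \citet{fountoulakis2008}. Averaged over the labels, a given tree on $k$ vertices lies in $G$ with probability $(d/n)^{k-1}$. The expected number of such subtrees is therefore
\[
\binom nk k^{k-2}(d/n)^{k-1}\le n(ed)^k.
\]
Given the labels and the presence of the tree, all other pairs are still independent. Suppose that a bad event has conditional probability at most $\xi^k$ for all labels in $\mathcal M$ and all trees, where $ed\xi<1$. Then whp it occurs for no connected set of size $k\ge\log^2n$. All sets in the rest of the proof have at least this size.

\medskip
\noindent\textit{Part (i).}
The number of non-tree edges meeting a $k$-set is dominated by $\mathrm{Bin}(kn,2d/n)$, which exceeds $8dk$ with probability at most $e^{-4dk}$. So whp every connected set $T$ has total degree at most $18d|T|$.

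Next let $k\le\alpha n$. Take the vertices of $S$ in turn, and match each one, if possible, to an unmatched neighbor outside $S$. At most $2k$ vertices are unavailable, so on $\mathcal M$ the expected number of available neighbors is at least $d(1-5\alpha)$. Each step exposes new pairs, and thus fails with conditional probability at most $e^{-d(1-5\alpha)}$. For $\zeta<1/2$, the probability of fewer than $\zeta k$ successes is at most
\[
\exp[k\{h_2(\zeta)-d(1-5\alpha)(1-\zeta)\}],
\]
where $h_2$ is the binary entropy. Because $ede^{-d}<1$, we can fix $\zeta>0$, depending only on $d$, such that for all small $\alpha$ whp every such $\partial S$ contains a matching of size at least $\zeta k$.

Let $U$ consist of $S$ and its neighbors of degree above $D$. This set is connected. If it has $j$ vertices of degree above $D$, then $jD\le18d(k+j)$. Hence $j\le\zeta k/2$ for a large enough $D=D(d)$. At least $\zeta k/2$ matching edges then have both ends of degree at most $D$. Taking $N_u$ to be the partner of $u$ gives
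\[
F_S\ge(\zeta k/2)\eta^2e^{-4JD}.
\]
The last term of \eqref{eq:key} is at most $4d\alpha k$. A sufficiently small $\alpha$, depending only on $d$ and $I$, proves (i).

\medskip
\noindent\textit{Part (ii).}
Now $d^{-1/2}\le J\le2d^{-1/2}$. Whp every connected set $T$, of size $k$, has the following properties, the last two provided that $k\le n/\sqrt d$:
\begin{itemize}
\item[(a)] $\sum_{v\in T}|\ell_v|\le C_1k\sqrt{d\log d}$, with $C_1$ an absolute constant;
\item[(b)] $T$ contains at most $4\sqrt d\,k$ edges;
\item[(c)] at least half of its vertices have at least $d/2$ neighbors outside $T$.
\end{itemize}
For (a), fix signs $\tau_v$. The tree contributes at most $2k$ to $\sum_{v\in T}\tau_v\ell_v$. The remainder is a sum of independent variables bounded by $2$, with mean $O(k\sqrt d)$ on $\mathcal M$ and variance at most $8dk$. Bernstein's inequality bounds the failure probability by $d^{-2k}$, and there are $2^k$ choices of signs. For (b), the number of non-tree edges has mean at most $\sqrt d\,k$, and exceeds $3\sqrt d\,k$ with probability at most $e^{-\sqrt d\,k}$. For (c), the numbers of outside neighbors are independent with means at least $0.9d$. The failure probability is thus at most $2^ke^{-cdk}$. Each bound is small enough for the counting argument when $d$ is large.

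Let $S$ be connected with $k\le d^{-0.6}n$. Let $U$ consist of $S$ and its outside neighbors $v$ with $|\ell_v|>2C_1\sqrt{d\log d}$. Property (a) for $U$ gives $2(|U|-k)\le|U|$, so $|U|\le2k$. By (b) for $U$, at most $k/4$ vertices of $S$ have more than $64\sqrt d$ neighbors in $U$. Whp at most $\log n$ vertices of $G$ lie in triangles.

By (c) for $S$, at least $k/5$ vertices $u\in S$ therefore lie in no triangle, have $\deg_S(u)\le64\sqrt d$, and have at least $d/3$ neighbors outside $U$. For every vertex of $S$ in no triangle, let $N_u$ be its full set of neighbors outside $S$. This choice does not depend on $\sigma$, and whp it gives
\[
F_S\ge ck\exp(-C\sqrt{\log d})
\]
for all such $S$ simultaneously. That event has posterior probability $1-o_p(1)$. The last term of \eqref{eq:key} is at most $Cd^{-0.1}k$, which is of smaller order in $d$. This proves (ii).
\end{proof}

\section{Proof of Theorem \ref{thm:collapse}}
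\begin{proof}
The quantity $X_S$ is additive over the components of $G[S]$. It is also unchanged when $S$ is complemented within a component of $G$. By \eqref{eq:loss}, it is thus enough to prove $\post{X_S}>0$ for non-empty connected sets $S$ containing at most half of their component of $G$.

Put $\theta_0=d^{-1/2}$, and first take $\theta\in I=[\theta_0,(1+\theta_0)/2]$. Theorem~\ref{thm:small}(i) settles the sets with $|S|\le\alpha n$. Apply (R2) to the graph $G_0$ with parameter $\theta_0$, with $\epsilon=\alpha/3$, and write the resulting constant as $2\delta$. We can couple $G$ and $G_0$ so that whp they differ in at most $d(\theta-\theta_0)n$ edges. This is at most $\delta n$ when $\theta$ is close to $\theta_0$.

A remaining set $S$ lies in the giant component, and deleting $\partial S$ reduces the size of the largest component by at least $\alpha n$. By (R2), whp every such set has $|\partial S|>\delta n$. By \eqref{eq:edge}, for large $r$, whp
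\[
\sum_{e\in\partial S}w_e\ge\theta|\partial S|-\sum_{e\in E}|w_e-\theta|\ge(3\theta\delta/4-dq)n
\]
for all these sets. By Lemma~\ref{lem:tree}(i), $dq\le\theta_0\delta/4$ if $\theta$ is close enough to $\theta_0$. Posterior averaging then gives $\post{X_S}>0$.

If $\theta<\theta_0$, then $q=0$, and the same argument applies with $I=\{\theta\}$ and $G_0=G$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
Write $\alpha_S=|S|/n$ and $\bar m(S)=n^{-1}\sum_{u\in S}m_u$. By symmetry, $\bar m(V)=o_p(1)$. Fix $T>0$ and first suppose that $0<t\le T$. Since $\lambda=\{1+t/(2\sqrt d)\}^2$, Lemma~\ref{lem:tree} gives, uniformly in $t$ as $d\to\infty$,
\begin{equation}\label{eq:mom}
q\sim t\theta,\qquad \EE m^4\le Cq^2,\qquad (\EE|m|)^2\sim2t\theta/\pi .
\end{equation}

\medskip
\noindent\textit{Uniform estimates for cuts.}
Fix $\epsilon>0$. We claim that for $d\ge d_0(\epsilon,T)$ and large $r$, whp every $S\subseteq V$ satisfies
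\begin{align}
\Bigl|\frac1{dn}\sum_{e\in\partial S}w_e-\theta\alpha_S(1-\alpha_S)+\bar m(S)^2\Bigr|&\le C_T\frac{\alpha_S^{1/4}}d+d^{-2},\label{eq:cut}\\
\bar m(S)^2&\le(2t/\pi+\epsilon)\,\theta\alpha_S(1-\alpha_S)+d^{-2}.\label{eq:gauss}
\end{align}

To prove \eqref{eq:cut}, write $w_e=\theta+m_um_v+R_e$. By \eqref{eq:edge}, the limiting remainder satisfies $|R_e|\le C\theta(x^2+y^2)$. By \eqref{eq:mom}, whp
\[
\sum_um_u^2\le2qn,\qquad \sum_um_u^4\le Cq^2n,\qquad \sum_eR_e^2\le C_Tn/d .
\]
In particular, $\sum_{u\in S}m_u^2\le Cq\alpha_S^{1/2}n$. Apply (R1) to the indicators of $S$ and $S^c$, and then to these indicators multiplied by $m_u$. Up to errors $e^{-cd}$,
\begin{align*}
\frac{|\partial S|}{dn}&=\alpha_S(1-\alpha_S)+O(\alpha_S^{1/2}d^{-1/2}),\\
\frac1{dn}\sum_{uv\in\partial S}m_um_v&=\bar m(S)\bar m(S^c)+O(q\alpha_S^{1/4}d^{-1/2}).
\end{align*}
The first line gives $|\partial S|/(dn)\le C\alpha_S^{1/2}+e^{-cd}$. The Cauchy--Schwarz inequality then bounds $(dn)^{-1}\sum_{e\in\partial S}|R_e|$ by $C_T\alpha_S^{1/4}/d+e^{-cd}$. Since $\theta$ and $q$ are $O_T(d^{-1/2})$ and $\bar m(S^c)=-\bar m(S)+o_p(1)$, we obtain \eqref{eq:cut}.

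For \eqref{eq:gauss}, complementation lets us assume that $\alpha_S\le1/2$. H\"older's inequality gives $\bar m(S)^2\le Cq\alpha_S^{3/2}$, which suffices when $\alpha_S$ is below a small absolute constant. For larger sets we use Lemma~\ref{lem:tree}(iii). Whp the empirical law of $m_u/\sqrt q$ is within Wasserstein-1 distance $\epsilon'$ of the standard normal law, where $\epsilon'$ is arbitrarily small for large $d$. Hence
\[
|\bar m(S)|/\sqrt q\le\Phi'(z)+\epsilon',\qquad\text{where }\Phi(-z)=\alpha_S .
\]
The square $[-z,z]^2$ lies in the disc of radius $\sqrt2z$, so $\{2\Phi(z)-1\}^2\le1-e^{-z^2}$. This inequality is equivalent to $\Phi'(z)^2\le(2/\pi)\alpha_S(1-\alpha_S)$, and \eqref{eq:gauss} follows.

\medskip
\noindent\textit{Part (i).}
Theorem~\ref{thm:collapse} covers $t\le0$. For $0<t\le\pi/2-\delta$, take $\epsilon=\delta/\pi$. If $d^{-0.6}\le\alpha_S\le1/2$, then \eqref{eq:cut} and \eqref{eq:gauss} give
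\[
\frac1{dn}\sum_{e\in\partial S}w_e\ge\frac{\delta\theta\alpha_S}{2\pi}-C\frac{\alpha_S^{1/4}}d-2d^{-2}\ge\frac{\delta\theta\alpha_S}{4\pi}
\]
for large $d$, because $\alpha_S^{1/4}/(d\theta\alpha_S)\le d^{-0.05}$. Posterior averaging gives $\post{X_S}>0$ for these sets. Theorem~\ref{thm:small}(ii) covers the smaller connected sets. The reduction at the start of the proof of Theorem~\ref{thm:collapse} now yields collapse.

\medskip
\noindent\textit{Part (ii).}
Let $S=\{u:\hat\sigma_u=1\}$, with $\hat\sigma$ from (R3). Let $\hat P$ consist of the components of $G[S]$ and $G[S^c]$, so that $\dMK(A,\hat P)-\dMK(A,O)=X_S$. We have $n^{-1}|\sum_{u\in S}\sigma_u|\ge\EE|m|/2-o_p(1)$.

For $t\le T$, Lemma~\ref{lem:dec} lets us replace $\sigma_u$ by $m_u$ and $\sigma_e$ by $w_e$. Then \eqref{eq:mom} and \eqref{eq:cut} give, for every $\epsilon>0$ and large $d$, whp
\begin{equation}\label{eq:ach}
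-X_S\ge\frac{dn\theta}4\Bigl(\frac{2t}\pi-1-\epsilon\Bigr).
\end{equation}
This proves (ii) for $\pi/2+\delta\le t\le T$.

For $t>T$, apply (R1) to the vectors $\sigma1_S$ and $\sigma1_{S^c}$. With an absolute constant $C_0$, whp
\[
\frac{4X_S}{dn}\le\theta-(\EE|m|)^2+C_0d^{-1/2}.
\]
We show that the right side is negative. If $\lambda\le2$, H\"older's inequality and Lemma~\ref{lem:tree} give
\[
(\EE|m|)^2\ge q^3/\EE m^4\ge cq\ge cT/(2\sqrt d),
\]
while $\theta\le\sqrt{2/d}$. It is enough to fix $T$ as a large absolute constant. If $\lambda\ge2$, use $\EE|m|\ge q\ge1-1/\lambda$. Then $(\EE|m|)^2\ge1/4$, which suffices for $\theta\le1/8$. For $1/8\le\theta\le1-\delta$, we have $(\EE|m|)^2\ge1-128/d$, which suffices for large $d$.

\medskip
\noindent\textit{Part (iii).}
For $t<\pi/2$, part (i) gives $\Gamma_n=0$ whp. Let $t\ge\pi/2$. Since $d\theta\sim\sqrt d$, the posterior mean of \eqref{eq:ach} gives the lower bound.

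For the upper bound, apply \eqref{eq:loss} to a Bayes estimate. By Theorem~\ref{thm:small}(ii), the blocks with $\alpha_B\le d^{-0.6}$ contribute nothing positive to $\Gamma_n$ and may be discarded. At most $d^{0.6}$ blocks remain, so the errors in \eqref{eq:cut} and \eqref{eq:gauss} sum to $O(d^{-0.55})$. Put $\tau=2t/\pi+\epsilon>1$. Summing over the remaining blocks, whp
\[
-\frac1{dn}\sum_B\sum_{e\in\partial B}w_e\le(1-\tau^{-1})\sum_B\bar m(B)^2+O(d^{-0.55}).
\]
Group the blocks by the sign of $\bar m(B)$. The positive and negative parts of the $m_u$ have asymptotically equal totals, so for large $d$, whp
\[
\sum_B\bar m(B)^2\le\frac12\Bigl(\frac1n\sum_u|m_u|\Bigr)^2+o_p(1)\le\frac{\tau\theta}2 .
\]
Taking posterior means and using Lemma~\ref{lem:dec}, we obtain $\Gamma_n\le dn\theta(\tau-1)/4+O(nd^{0.45})$ whp. Since $\epsilon$ is arbitrary, this matches the lower bound.
\end{proof}

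\section{Proof of Theorem \ref{thm:marked}}
\begin{proof}
Write $o_d(1)$ for a quantity that $\rightsquigarrow0$. For a partition $P=\{B_i\}$, put
\[
x_i=\frac{|B_i\cap V_+|}{2|V_+|},\qquad y_i=\frac{|B_i\cap V_-|}{2|V_-|},
\]
so that $\sum x_i=\sum y_i=1/2$. The joint table of $\varphi(A)$ and $\varphi(P)$ has three rows, for the edges inside $V_+$, inside $V_-$, and between them. It has a column $i$ for each block and a column $0$ for the cut edges. Define the \emph{ideal table} by
\[
\text{column }i:\ (x_i^2,\ y_i^2,\ 2x_iy_i),\qquad
\text{column }0:\ \Bigl(\tfrac14-\sum x_i^2,\ \tfrac14-\sum y_i^2,\ \tfrac12-2\sum x_iy_i\Bigr).
\]
Apply (R1) to the indicators of the sets $B_i\cap V_\pm$. The errors in the edge counts are $O(\sqrt d\,|B_i|)$, apart from the deleted edges. They sum to $O(n\sqrt d)$, while $|E|/(dn/2)\to1$. Hence the true and ideal tables are at $\ell^1$ distance $o_d(1)$, uniformly in $P$. The score is $2$-Lipschitz in this distance. In particular, the partition into singletons has the limiting risks stated before the theorem.

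\medskip
\noindent\textit{The score of an ideal table.}
Put $D_+=\sum(x_i^2-2x_iy_i)_+$ and $D_-=\sum(y_i^2-2x_iy_i)_+$, and let $D=\max(D_+,D_-)$. We claim that
\begin{equation}\label{eq:score}
\mathrm{score}\le\max\{3/2,\,1+4D\}.
\end{equation}
The third entry of column $0$ is its largest, since $2\sum x_iy_i-\sum x_i^2\le\sum y_i^2\le1/4$, and symmetrically. The column maxima therefore sum to $1/2+D_++D_-$.

Call the first row \emph{active} if its maximum lies in a column $i\ne0$ with $x_i>2y_i$. Define activity of the second row symmetrically. If the first row is inactive, its maximum plus $D_+$ is at most the row total $1/4$, and likewise for the second row. When both are inactive, the score is thus at most $1/2+1/4+1/4+1/2=3/2$.

Suppose that some entry $2x_jy_j$ of the third row exceeds its entry in column $0$. Then
\[
x_jy_j>\sum_{i\ne i'}x_iy_{i'}\ge x_j(1/2-y_j)+y_j(1/2-x_j),
\]
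so $x_j,y_j\in(1/4,1/2]$. The first two rows then have their maxima in column $j$ or column $0$, and both are inactive.

Consequently, if some row is active, the third row has maximum $1/2-2\sum x_iy_i$. If only the first row is active, in column $i$, the score is at most
\[
1/2+D_++1/4+1/2+(x_i^2-2x_iy_i)\le5/4+2D .
\]
The case of the second row is symmetric. If both rows are active, in columns $i$ and $j$, then $i\ne j$, and the score is at most
\[
1+D_++D_-+(x_i^2-2x_iy_i)+(y_j^2-2x_jy_j)\le1+4D .
\]
Since $5/4+2D$ is the average of $3/2$ and $1+4D$, this proves \eqref{eq:score}.

\medskip
\noindent\textit{Lower bound for the van Dongen distance.}
Fix an estimate and $\epsilon>0$. Call a block large if it has at least $\epsilon n$ vertices. There are at most $2^{1/\epsilon}$ unions $S$ of large blocks, all chosen without reference to $\sigma$. By Lemma~\ref{lem:dec}, the masses of each such union satisfy
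\begin{equation}\label{eq:xy}
x=\frac1{2n}\sum_{u\in S}(1+m_u)+o_p(1),\qquad y=\frac1{2n}\sum_{u\in S}(1-m_u)+o_p(1).
\end{equation}
For fixed $x+y$, the quantity $x(x-2y)$ increases with $x$ wherever it is positive. For fixed $|S|$, the mass $x$ is largest for an upper level set of $m_u$. By Lemma~\ref{lem:tree}(iv), such a set has
\[
(2x,2y)=(\Phi(s-z),\Phi(-s-z))+o_d(1)
\]
for some $z\in[-\infty,\infty]$. Hence $x(x-2y)\le\Psi(s)/4+o_d(1)$ for every union.

Take the union of the large blocks with $x_i>2y_i$. Over these blocks, $\sum x_i(x_i-2y_i)\le x(x-2y)$. The other blocks contribute at most $\epsilon+o_p(1)$ to $D_+$. The same argument applies to $D_-$, so $D\le\Psi(s)/4+\epsilon+o_d(1)$. Now \eqref{eq:score} gives the lower bound in (i).

\medskip
\noindent\textit{Upper bound for the van Dongen distance.}
The singletons attain $1/2$, so assume that $\Psi(s)>1/2$. The supremum defining $\Psi$ is then attained at a finite $z$. Stationarity gives
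\[
e^{2sz}=\frac{\Phi(s-z)}{\Phi(s-z)-\Phi(-s-z)}>1,
\]
so $z>0$.

Draw $\sigma'$ from the posterior, independently of $\sigma$ given $G$. Let $\mathbf m=(m_u)$, and let $\mathbf m'$ be the same vector computed from $(G,\sigma')$. Two applications of Lemma~\ref{lem:dec} give
\[
\sigma\cdot\sigma'=\mathbf m\cdot\sigma'+o_p(n)=\mathbf m\cdot\mathbf m'+o_p(n).
\]
By (R4), $\EE(\mathbf m\cdot\mathbf m'/n)^2\rightsquigarrow(s^2/\lambda)^2$. By Lemma~\ref{lem:tree}(iv), both $\|\mathbf m\|^2/n$ and $\|\mathbf m'\|^2/n$ equal $s^2/\lambda+o_d(1)$. The Cauchy--Schwarz inequality is therefore asymptotically an equality, which means that
\[
\min_\pm\|\mathbf m'\pm\mathbf m\|^2/n=o_d(1).
\]

Define the disjoint sets $B_\pm=\{u:\pm m_u'>\tanh(sz)\}$. The limit law of $m$ has no atoms. By \eqref{eq:xy}, up to a swap and errors $o_d(1)$, these sets have masses $(x,y)$ and $(y,x)$, where $(2x,2y)=(\Phi(s-z),\Phi(-s-z))$. By (R1), any two disjoint sets of size $\epsilon n$ are joined by an edge when $d$ is large. So the largest components of $G[B_+]$ and $G[B_-]$ omit only $o_d(1)n$ vertices of these sets.

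Use these two components as blocks, and make all other vertices singletons. This estimate is contiguous. Its table has entries close to $x^2$, $x^2$ and $1/2-4xy$ in distinct rows and distinct columns. Its score is therefore at least
\[
2(2x^2+1/2-4xy)-o_d(1)=1+\Psi(s)-o_d(1).
\]
Randomization cannot lower a Bayes risk, so (i) follows.

\medskip
\noindent\textit{Variation of information.}
Only the lower bound remains. Let $L$ and $K$ be the row and column variables. Form $K'$ by merging the columns of the blocks that are not large into column $0$. These columns have total mass $p\le\epsilon+o_d(1)$, and
\[
H(K\mid L)\ge H(K'\mid L),\qquad H(L\mid K)\ge H(L\mid K')-h_2(p)-p\log3 .
\]
Since $\epsilon$ is arbitrary, it suffices to treat $K'$, which takes at most $1+1/\epsilon$ values.

By \eqref{eq:xy} and Lemma~\ref{lem:tree}(iv), the table of $(L,K')$ is within $o_d(1)$ of a table of the following form. Take independent copies $(\sigma_0,Y)$ and $(\sigma_0',Y')$ of the pair in that lemma. Let $L$ be the edge class of $(\sigma_0,\sigma_0')$, and let $K'$ be a randomized function of $(Y,Y')$. Entropy is uniformly continuous on tables of bounded size, so we may work in this model.

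Put $\mu=\tanh(sY)$, $\mu'=\tanh(sY')$ and $v=s^2+s^4$. Each $U\in\{\mu,\mu',\mu\mu'\}$ is symmetric and satisfies
\[
\EE e^{\xi U}\le\EE\cosh(\xi sY)\le e^{v\xi^2/2}\qquad(\xi\in\mathbb R).
\]
Applying Jensen's inequality on $\{K'=j\}$ and optimizing over $\xi$ gives
\[
\EE(U\mid K'=j)^2\le2v\log\{1/\PP(K'=j)\}.
\]
The sum of these three squared means is the $\chi^2$ divergence from uniformity of the law of $(\sigma_0,\sigma_0')$ given $K'=j$. Relative entropy is at most $\chi^2$ divergence, so
\[
I(L;K')\le I(\sigma_0,\sigma_0';K')\le6vH(K').
\]
If $\lambda\le1.03$, Lemma~\ref{lem:tree} gives $s^2\le2(\lambda-1)_+\le0.06$, and hence $v<1/12$. Therefore
\[
H(L\mid K')+H(K'\mid L)=H(L)+H(K')-2I(L;K')\ge H(L)=\tfrac32\log2 .
\]
This proves (ii).
\end{proof}

\end{document}
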